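\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\kld}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\dmax}[2]{D_{\infty}(#1\,\|\,#2)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Closing the Gap Between K-learning\\and the Probability of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K-learning approximates the posterior probability that an action is optimal without drawing samples. O'Donoghue, Osband and Ionescu bounded the KL error of this approximation by the amount that the K-learning value overestimates the expected optimal value. This gap need not be small, either for K-learning or for its successor VAPOR. We show that K-learning is order zero of a hierarchy of convex programs, all of which satisfy the same inequality, and that the hierarchy closes the gap. For independent posteriors over rewards and transitions, an order polynomial in $1/\epsilon$ and polylogarithmic in the problem parameters leaves a gap of only $\epsilon$ times the posterior uncertainty per step. This gives a deterministic quasi-polynomial approximation scheme and a two-sided form of the inequality, with the largest log-likelihood ratio in place of the KL divergence. When rewards have bounded densities, both the gap and the divergence can be made arbitrarily small. The proof rests on a dimension-free approximation lemma: after a little noise, every bounded nonnegative function on a product space is close to the square of a function of low degree.
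\end{abstract}

\section{Introduction}

A Bayesian agent in an unknown environment has a posterior over models, and hence a posterior over which actions are optimal. Thompson sampling draws from this second distribution by solving one sampled model \citep{thompson,osband}. It never writes the distribution down. Variational methods try to do so, by replacing the integral over models with a deterministic optimization problem. The best known of them, surveyed by \citet{levine}, lead to soft Bellman equations and Boltzmann policies.

\citet{ooi} showed that these methods perform inference about optimality only if they account for epistemic uncertainty, and that K-learning \citep{klearning} does. Their main theorem states that, at inverse temperature $\beta$, the K-learning value and policy obey
\begin{equation}\label{eq:source}
V^{\rm K}_h(s)\ \ge\ \Exp V^{M,\star}_h(s)+\beta^{-1}\kld{\Prob(\Opt_h(s))}{\pi^{\rm K}_h(s)},
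\end{equation}
where $\Prob(\Opt_h(s))$ is the posterior law of the optimal action. The inference error is thus at most $\beta$ times the \emph{gap} $V^{\rm K}-\Exp V^{M,\star}$.

Later work has refined the variational problem. \citet{vbos} gave each arm of a bandit its own temperature, and \citet{lite} and \citet{petriconi} studied related estimates of the probability that an arm is best. For Markov decision processes (MDPs), the strongest published successor to \eqref{eq:source} that we know is due to \citet{vapor}. Their method, VAPOR, has a temperature for every state and action, and its gap bounds a weighted KL divergence between occupancy measures. Neither MDP result says that the gap is small. We give a two-step problem on which the KL error of K-learning stays above a constant at every temperature, and the KL error of VAPOR is infinite.

In this paper we improve \eqref{eq:source} in three steps. Theorem~\ref{thm:valid} extends it to a hierarchy of convex programs that starts at K-learning. For K-learning itself, it replaces the divergence of one action by that of the whole episode. Theorem~\ref{thm:converge} shows that the hierarchy converges to the true expected optimal value, at an order that grows only polylogarithmically with the numbers of states, actions and timesteps. Theorem~\ref{thm:main}, our main result, turns this into a value and a policy that satisfy \eqref{eq:source} with the stronger divergence $D_\infty$, together with an upper bound on the gap. All three allow unknown transitions, and all three compare with the agent's actual posterior.

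The form of the hierarchy is borrowed from parametric and stochastic optimization, where polynomial value functions and decision rules are certified by sums of squares \citep{lasserre,bampou}. The new ingredient is a rate of convergence that does not depend on the dimension. \citet{meka} gave a deterministic approximation scheme for the expected maximum of an explicitly listed Gaussian family. Here the maximum is over exponentially many policies, and their values are not Gaussian.

Section~\ref{sec:setting} describes the model and our running example. Section~\ref{sec:approx} reviews K-learning and VAPOR, introduces the hierarchy and states the results. Section~\ref{sec:example} compares the methods on the example. Proofs are in the appendix.

\section{Bayesian reinforcement learning}\label{sec:setting}

The environment $M$ is an MDP with timesteps $h=0,\dots,H-1$, with $S$ states per timestep and at most $A$ actions per state, where $A\ge2$. Each triple $e=(h,s,a)$ has a \emph{row} $(\mu_e,P_e)$, which consists of its mean reward and its next-state distribution. We write $P_ev=\sum_{s'}P_e(s')v(s')$. The optimal values satisfy $V^{M,\star}_H=0$ and
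\[
Q^{M,\star}_h(s,a)=\mu_e+P_eV^{M,\star}_{h+1},\qquad V^{M,\star}_h(s)=\max_aQ^{M,\star}_h(s,a).
\]
Ties are broken by a fixed rule. Let $\Opt_h(s,a)$ be the event that $a$ is the selected maximizer, and let $\Prob(\Opt_h(s))$ be the resulting distribution over actions. Probabilities, expectations and norms $\|\cdot\|_p$ refer to the posterior at the start of the current episode.

\begin{assumption}\label{ass}
The rows are independent and $\mu_e\in[0,1]$. For every $v\in[0,H]^S$, the variable $F=\mu_e+P_ev$ is $\sigma_e$-sub-Gaussian: $\Exp\exp(t(F-\Exp F))\le\exp(t^2\sigma_e^2/2)$ for all real $t$.
\end{assumption}

We make this assumption throughout. It is the setting in which \citet{klearning} derives the bound on K-values behind \eqref{eq:source}. There the transitions are Dirichlet and $\sigma_e^2$ is a constant divided by the visit count of $e$. We put $\bar\sigma=\max_e\sigma_e$, which we take to be positive, and
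\[
\Lc=\log\big(SAH(1+1/\bar\sigma)\big).
\]

\subsection{Optimality as a function of independent unknowns}\label{sec:seeds}

We write $M$ as a function of independent \emph{seeds} $X_1,\dots,X_n$, with distinct rows using disjoint sets of seeds. A random variable has \emph{degree} at most $k$ if it is a sum of functions that each depend on at most $k$ seeds. Let $D\ge1$ bound the degree of every entry of every row.

One may always take the rows themselves as seeds, so that $D=1$. For a Dirichlet row with an independent reward, scalar seeds are more convenient. Place the next states at the leaves of a balanced binary tree. The probabilities of branching left at the internal nodes are independent Beta variables, and each transition probability is a product along a branch. With these variables and $\mu_e$ as seeds, the row is multilinear and $D=\max\{1,\lceil\log_2S\rceil\}$.

Let $\Av_i$ average over $X_i$ with the other seeds held fixed. The noise operator is
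\[
T_\rho=\prod_{i=1}^n\big(\rho\,\mathrm{Id}+(1-\rho)\Av_i\big).
\]
For $\rho\in[0,1]$ it redraws each seed with probability $1-\rho$ and averages the result. We call $(\hat\mu_e,\hat P_e)=T_\rho(\mu_e,P_e)$ the \emph{shrunken} model. It is the posterior mean at $\rho=0$ and is $M$ itself at $\rho=1$.

Many rows can be uncertain while the optimal action is all but known. The following problem isolates this situation.

\begin{problem}[Many small unknowns]\label{prob}
Let $H=2$. In the initial state, action $1$ pays $1/4$ and leads to a state that pays $1/2$. Action $2$ pays $0$ and leads to a uniformly random one of $N$ states. Each of these has a single action, and their mean rewards are independent and uniform on $\{0,1\}$. Everything else is known, so $\sigma_e=1/2$ for these $N$ rows and $\sigma_e=0$ for the others.
\end{problem}

By Hoeffding's inequality, action $2$ is optimal with probability at most $e^{-N/8}$. Accurate inference should put almost all of its mass on action $1$.

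\section{Approximate inference without sampling}\label{sec:approx}

\subsection{K-learning, VAPOR and their limitations}

K-learning solves the soft Bellman equation
\[
K_e=\Exp\mu_e+\tfrac12\beta\sigma_e^2+(\Exp P_e)V^{\rm K}_{h+1},\qquad
V^{\rm K}_h(s)=\beta^{-1}\log\sum_a\exp(\beta K_{(h,s,a)}),
\]
and uses the policy $\pi^{\rm K}_h(s,a)\propto\exp(\beta K_{(h,s,a)})$. With known transitions, VAPOR maximizes
\begin{equation}\label{eq:vapor}
\sum_e\lambda_e\Big(\Exp\mu_e+\sigma_e\sqrt{2\log(1/\lambda_e)}\Big)
\end{equation}
over occupancy measures $\lambda$ and follows the induced policy.

Both methods award a bonus for each uncertain row, whether or not a policy could profit from knowing that row. In Problem~\ref{prob} the agent cannot choose among the $N$ states. Their errors average out, but their bonuses do not. We will see in Section~\ref{sec:example} that no choice of temperature repairs this.

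\subsection{K-learning of higher order}

Our remedy is to let the value function depend on the unknown model, through a function of low degree. This function accounts for the variation of the shrunken model. The bonus then has to cover only the difference between the shrunken model and $M$.

Let $\theta$ be a number such that $F-T_\rho F$ is $\theta\sigma_e$-sub-Gaussian for every $F$ in Assumption~\ref{ass}. We can take $\theta=1$ when $\rho=0$, and $\theta=1-\rho$ when $D=1$. Lemma~\ref{lem:shrink} in the appendix shows that $\theta=2D^2(1-\rho)$ always works. Put $c=0$ if $\hat P$ is deterministic, and $c=\log S$ otherwise. Table~\ref{tab} defines the method. We call any choice of its variables a \emph{certificate of order $k$}.

\begin{table}[H]
\centering
\caption{K-learning of order $k$. Throughout, $e=(h,s,a)$.}\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|l}
Bonus & $b_e=\tfrac12\theta^2\beta\sigma_e^2+c/\beta$\\
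Variables & functions $W_h(s)$ of degree at most $k$, with $W_H=0$\\
 & sums $\Sigma_e$ of squares of functions of degree at most $k$\\
 & numbers $y_e$ with $\sum_a\exp(-\beta y_{(h,s,a)})\le1$\\
Bellman residual & $R_e=\hat\mu_e+b_e+y_e+\hat P_eW_{h+1}+\Sigma_e-W_h(s)$\\
Value & $V_h(s)=\Exp W_h(s)+\sum_{e'}\|R_{e'}\|_2$\\
Policy & $\pi_h(s,a)\propto\exp(-\beta y_e)$
\end{tabular}
\end{table}

K-learning is a certificate of order zero. To see this, take $\rho=0$, $\theta=1$, $W=V^{\rm K}$, $\Sigma_e=0$ and $y_e=V^{\rm K}_h(s)-K_e$. All residuals vanish, $V=V^{\rm K}$ and $\pi=\pi^{\rm K}$.

At any order, minimizing $V_h(s)$ over the variables is a convex program. Its coefficients are integrals over at most $4k+2D$ seeds at a time. If each seed takes at most $m$ values, the program has size $\poly(SAH)\,(nm)^{O(k+D)}$.

\subsubsection{Convergence to Thompson sampling}

Every certificate satisfies the inequality of \citet{ooi}, whether or not it has been optimized. Let $\Prob^{\rm TS}_{h,s}$ and $\Prob^{\pi}_{h,s}$ be the posterior predictive laws of all states and actions from $(h,s)$ to the end of the episode, under Thompson sampling and under $\pi$.

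\begin{theorem}\label{thm:valid}
For every certificate, at every state $s$ and timestep $h$,
\begin{equation}\label{eq:valid}
V_h(s)\ \ge\ \Exp V^{M,\star}_h(s)+\beta^{-1}\kld{\Prob(\Opt_h(s))}{\pi_h(s)}.
\end{equation}
If $\hat P$ is deterministic, as it is for K-learning, then the divergence can be replaced by the larger quantity $\kld{\Prob^{\rm TS}_{h,s}}{\Prob^\pi_{h,s}}$.
\end{theorem}

The proof is in Appendix~\ref{app:valid}. For K-learning with all $\sigma_e=0$, the episode version is an equality. Our next result shows that a modest order suffices to remove almost all of the gap.

\begin{theorem}\label{thm:converge}
Let $\beta>0$, $\theta\in(0,1]$ and $\rho=1-\theta/(2D^2)$. Put $B=H(1+\frac12\theta^2\beta\bar\sigma^2+\beta^{-1}\log(SA))$ and let $0<\delta\le B$. There is a certificate of order
\[
k=O\big((D^2/\theta)^{13}\log^{25}(3SAHB/\delta)\big)
\]
such that, at every state and timestep,
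\begin{equation}\label{eq:converge}
V_h(s)\ \le\ \Exp V^{M^+,\star}_h(s)+\beta^{-1}H\log(SA)+\delta,
\end{equation}
where $M^+$ is $M$ with each reward $\mu_e$ raised by $\frac12\theta^2\beta\sigma_e^2$. In particular, for every $\epsilon\in(0,1]$, suitable $\beta$ and $\theta$ give a certificate of order $\poly(D\Lc/\epsilon)$ with
\begin{equation}\label{eq:gap}
0\ \le\ V_h(s)-\Exp V^{M,\star}_h(s)\ \le\ \epsilon H\bar\sigma .
\end{equation}
\end{theorem}

The implied constants are absolute, and the seeds may take values in arbitrary spaces. In contrast to \eqref{eq:gap}, the gaps of K-learning and VAPOR can be $\Omega(H\bar\sigma)$ at their best temperatures.

The proof, in Appendix~\ref{app:converge}, applies $T_\rho$ to the Bellman inequalities of $M^+$. Their slacks stay nonnegative and become nearly of low degree. The hard part is to \emph{certify} this nonnegativity at low degree. Lemma~\ref{lem:square} does so for every bounded nonnegative function.

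A small gap at a large $\beta$ does not yet make the divergence small. To get an accurate policy we measure how the value responds when the reward of one action is raised by $\tau$. Let $t_h(s,\tau)$ be the expected number of actions, other than the optimal one, with $Q^{M,\star}_h(s,a)\ge V^{M,\star}_h(s)-\tau$. Recall that
\[
\dmax{p}{\pi}=\max_{a:\,p(a)>0}\log\frac{p(a)}{\pi(a)}\ \ge\ \kld{p}{\pi}.
\]

\begin{theorem}\label{thm:main}
Suppose that either (a) each seed takes at most $m$ values, or (b) the transitions are Dirichlet and independent of the rewards. Let $\epsilon,\tau\in(0,1]$ and $\Delta=\epsilon H\bar\sigma$. A deterministic algorithm computes a policy $\pi$ and, for any $\beta>0$, values $V$ such that at every state and timestep
\begin{align}
V_h(s)&\ \ge\ \Exp V^{M,\star}_h(s)+\beta^{-1}\dmax{\Prob(\Opt_h(s))}{\pi_h(s)},\label{eq:lower}\\
V_h(s)&\ \le\ \Exp V^{M,\star}_h(s)+\Delta+\beta^{-1}\log\min\Big\{A,\ 1+t_h(s,\tau)+\frac{2A\Delta}{\tau}\Big\}.\label{eq:upper}
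\end{align}
The policy does not depend on $\beta$. The running time is $(SAHnm)^{\poly(D\Lc/\epsilon)}$ in case (a) and $\exp(\poly(\Lc/\epsilon))$ in case (b).
\end{theorem}

Appendix~\ref{app:main} gives the algorithm and our conventions on running time. Near ties are rare when the rewards have densities, and then every term of the gap can be made small.

\begin{corollary}\label{cor}
In case (b), suppose that each $\mu_e$ has a density bounded by $1/\nu$, and let $\eta\in(0,1]$. In deterministic time $\exp(\poly(\Lc,AH\bar\sigma/(\nu\eta)))$ one can compute a pair that satisfies \eqref{eq:lower} and
\[
\pi_h(s,a)\ \ge\ \frac{\Prob(\Opt_h(s,a))}{1+\eta},\qquad
V_h(s)\ \le\ \Exp V^{M,\star}_h(s)+\eta\nu+\eta/\beta
\qquad\text{for all }h,s,a.
\]
\end{corollary}

The pointwise bound is much stronger than a bound on the KL divergence. A KL error of order $\eta$ allows an action with probability of optimality $p$ to receive probability about $pe^{-\eta/p}$. Corollary~\ref{cor} guarantees $p/(1+\eta)$ however small $p$ is.

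If only the KL form is wanted, one can compare $V$ with $V^{\rm K}$ at each state and keep the smaller value together with its policy. The resulting pair satisfies \eqref{eq:valid} and \eqref{eq:upper}, and its bound is never worse than \eqref{eq:source}.

\subsection{What does accuracy cost?}

The exponents above are large, and we do not propose the high orders as practical algorithms. An agent that accepts a small probability of failure can estimate the same quantities by Monte Carlo. Our results concern what can be guaranteed without sampling, which is the setting of \eqref{eq:source}. They also make no claim about regret. As \citet{vapor} point out, drawing each action independently from $\Prob(\Opt_h(s))$ can explore poorly.

There is a barrier to a much better dependence on $\epsilon$. Take a layered circuit of two-input NOR gates, of depth $d$, whose inputs are uniform random bits. For each gate $g$ at height $i$ we build states $g^+$ and $g^-$ whose optimal values differ by $2^{-i}$ times the output of $g$. For an input, $g^+$ pays the bit and $g^-$ pays $0$. For $g=\mathrm{NOR}(u,w)$, the state $g^+$ pays $2^{-i}$ and moves uniformly to $u^-$ or $w^-$. The state $g^-$ pays $0$ and chooses between a uniform move to $\{u^+,w^-\}$ and a uniform move to $\{u^-,w^+\}$. The difference in value is $2^{-i}(1-\max\{u,w\})$, as required.

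Estimating expected optimal values to within $2^{-d}/20$ therefore gives the acceptance probability to within $1/10$. If $1/\epsilon$ could be replaced by $\log(1/\epsilon)$ in Theorem~\ref{thm:main}, we could estimate acceptance probabilities of logarithmic-depth circuits in deterministic quasi-polynomial time. We know of no such algorithm.

\section{A worked example}\label{sec:example}

We now evaluate the three methods on Problem~\ref{prob}, where $\Exp V_0^{M,\star}\le\frac34+\frac14e^{-N/8}$.

\paragraph{K-learning.}
The two K-values at the initial state are $3/4$ and $1/2+\beta/8$. The log-odds of action $2$ are $\beta^2/8-\beta/4\ge-1/8$, so it receives probability at least $0.46$ for every $\beta$. The KL error is at least $\log(1+e^{-1/8})-o(1)$ as $N\to\infty$, uniformly in $\beta$, and this constant exceeds $0.63$. Evaluating the entropy-regularized objective at the uniform policy gives
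\[
V_0^{\rm K}\ \ge\ \tfrac58+\tfrac{\beta}{16}+\tfrac{\log2}{\beta}\ \ge\ \tfrac58+\tfrac12\sqrt{\log2}\ >\ 1.04 .
\]

\paragraph{VAPOR.}
If action $2$ has probability $x$, then \eqref{eq:vapor} equals $\frac34-\frac x4+\frac x2\sqrt{2\log(N/x)}$. This is concave in $x$, and its derivative at $x=1$ is positive for $N\ge3$. So VAPOR never takes action $1$, and its KL error is infinite. Its value is $\frac12+\frac12\sqrt{2\log N}$.

If $H/2$ independent copies of the problem are placed in series, all of these values add. For large $N$, both methods then have a gap of $\Omega(H\bar\sigma)$.

\paragraph{Higher order.}
On the two-step problem take $\tau=1/8$ in Theorem~\ref{thm:main}. Then $\Delta=\epsilon$, and Hoeffding's inequality gives $t_0(s,\tau)\le e^{-N/32}$. The gap is at most $\epsilon+\beta^{-1}(32\epsilon+e^{-N/32})$. Since the policy does not depend on $\beta$, letting $\beta\to0$ shows that its $D_\infty$ error, and hence its KL error, is at most $32\epsilon+e^{-N/32}$.

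\section{Conclusion}

The inequality of \citet{ooi} ties the quality of inference to the tightness of an optimistic value. We have shown that this value can be made tight under the same assumptions and without sampling. K-learning is the first level of a convex hierarchy, and a polylogarithmic level already comes within a small fraction of the posterior uncertainty per step. Finite differences of these values recover the probability of optimality. We do not know whether \eqref{eq:gap} can be reached in deterministic polynomial time for each fixed $\epsilon$, or how much the first few orders gain in practice.

\appendix
\section{Appendix}

\subsection{Smoothed nonnegative functions are nearly squares}

For $J\subseteq\{1,\dots,n\}$ let $\Av_J=\prod_{i\in J}\Av_i$ and $L_J=\prod_{i\in J}(\mathrm{Id}-\Av_i)$. Both are orthogonal projections in $L^2$. We use the orthogonal Hoeffding decomposition $f=\sum_Jf^{=J}$, where $f^{=J}=L_J\Av_{J^c}f$ \citep[Chapter~8]{odonnell}. It satisfies
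\begin{equation}\label{eq:hoeffding}
T_zf=\sum_Jz^{|J|}f^{=J},\qquad
\sum_{|J|=j}\|L_Jf\|_2^2=\sum_J\binom{|J|}{j}\|f^{=J}\|_2^2 .
\end{equation}
We write $f^{\le k}$ and $f^{>k}$ for the sums over $|J|\le k$ and $|J|>k$.

\begin{lemma}\label{lem:square}
Let $Y$ be any function of the seeds with values in $[0,1]$, and let $\gamma,\eta\in(0,1/2]$. There is a real function $q$ of degree $O(\gamma^{-13}\log^{25}(1/\eta))$ such that $\|T_{1-\gamma}Y-q^2\|_2\le\eta$.
\end{lemma}

\citet{lrs} approximate nonnegative functions of high entropy by low-degree squares, in the weak sense of agreement on low-degree tests. We need approximation in norm, with degree polylogarithmic in the error. Step~1 below is the usual argument for level-$t$ inequalities \citep[Chapter~9]{odonnell}. Step~4 combines a contraction argument that goes back to Bourgain \citep[see][Chapter~10]{odonnell} with analytic continuation of the noise operator, as in \citet{mn} and \citet{ei}.

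\begin{proof}
Let $j=\lceil2\log_2(7/\eta)\rceil$. Replace $Y$ by $\max\{Y,e^{-j}\}$, which changes $T_{1-\gamma}Y$ by at most $e^{-j}$. We will approximate $F=\sqrt{T_{1-\gamma}Y}$ in $L^4$.

In Steps 1 and 2 we fix a value $x$ of the seeds and study the set function
\[
\phi(I)=(\Av_IT_{1-\gamma}Y)(x)\in[e^{-j},1].
\]
For any set function $\psi$ put $\partial_J\psi(I)=\sum_{U\subseteq J}(-1)^{|J\setminus U|}\psi(I\cup U)$. This vanishes if $J$ meets $I$.

\medskip\noindent\emph{Step 1: differences of $\phi$ are small relative to $\phi$.}
With $\kappa=e\sqrt j/\gamma$, we claim that
\begin{equation}\label{eq:level}
\sum_{|J|=t}(\partial_J\phi(I))^2\le\kappa^{2t}\phi(I)^2\qquad\text{for all $I$ and all $t\ge1$.}
\end{equation}
Let $z_1,\dots,z_n$ be independent Bernoulli($\gamma$) variables, and put $\Phi(z)=(\Av_{I\cup\{i:z_i=1\}}Y)(x)$. Conditioning on $z_i=1$ for $i\in U$ shows that $\phi(I\cup U)=\Exp_z[\Phi\prod_{i\in U}z_i/\gamma]$. Hence
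\[
\partial_J\phi(I)=\gamma^{-|J|}\,\Exp_z\Big[\Phi\prod_{i\in J}(z_i-\gamma)\Big].
\]
Given $z$, draw independent signs $s_i$ with means $z_i-\gamma$. Unconditionally these signs are independent and uniform. For coefficients with $\sum_{|J|=t}c_J^2=1$, let $p=\sum_Jc_J\prod_{i\in J}s_i$. Then $\sum_Jc_J\partial_J\phi(I)=\gamma^{-t}\Exp_{z,s}[\Phi p]$.

Bonami's inequality states that a polynomial of degree $t$ in uniform signs has $\|p\|_j\le(j-1)^{t/2}\|p\|_2$ for $j\ge2$ \citep[Theorem~9.21]{odonnell}. Since $0\le\Phi\le1$ and $\phi(I)\ge e^{-j}$, we also have $\|\Phi\|_{j/(j-1)}\le\phi(I)^{1-1/j}\le e\,\phi(I)$. H\"older's inequality and maximization over $(c_J)$ give \eqref{eq:level}.

\medskip\noindent\emph{Step 2: differences of $g=\sqrt\phi$.}
Let $\Gamma_t=\max_I\sum_{|J|=t}(\partial_Jg(I))^2$ and $\Lambda=(6j\kappa)^2$. We show that
\begin{equation}\label{eq:root}
\Gamma_t\le(3\Lambda)^t\qquad\text{for }0\le t\le j .
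\end{equation}
Clearly $\Gamma_0\le1$. Fix $I$ and $1\le t\le j$, and put $u(U)=\phi(I\cup U)/\phi(I)-1$. Call a set $J$ of size $t$ \emph{tame} if $|u(U)|\le1/2$ for all $U\subseteq J$.

For tame $J$ the binomial series gives
\[
\partial_Jg(I)=g(I)\sum_{r\ge1}\binom{1/2}{r}\partial_J(u^r)(\emptyset).
\]
Iterating the product rule $\partial_i(\psi\psi')(U)=\partial_i\psi(U)\,\psi'(U\cup\{i\})+\psi(U)\,\partial_i\psi'(U)$ yields
\begin{equation}\label{eq:leibniz}
\partial_J(u^r)(\emptyset)=\sum_{(J_1,\dots,J_r)}\ \prod_{l=1}^r\partial_{J_l}u(J_1\cup\dots\cup J_{l-1}),
\end{equation}
where the sum is over the $r^t$ ordered partitions of $J$ into $r$ possibly empty parts. Whenever $|u(U)|\le1/2$ we have
\begin{equation}\label{eq:factor}
\sum_{|J'|=t'}(\partial_{J'}u(U))^2\le\tfrac14(3\kappa)^{2t'}\qquad\text{for all }t'\ge0 .
\end{equation}
For $t'=0$ this is the hypothesis. For $t'\ge1$ it follows from \eqref{eq:level} at $I\cup U$, because $\phi(I\cup U)\le\frac32\phi(I)$.

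Apply the Cauchy--Schwarz inequality to \eqref{eq:leibniz}, which costs a factor $r^t$, and sum over tame $J$. There are at most $r^t$ choices for the sizes of the parts. For each choice, sum over $J_r$, then $J_{r-1}$, and so on. Every union $J_1\cup\dots\cup J_{l-1}$ that occurs lies in a tame set, so \eqref{eq:factor} applies at each stage. We obtain
\[
\sum_{J\text{ tame}}\big(\partial_J(u^r)(\emptyset)\big)^2\le r^{2t}4^{-r}(3\kappa)^{2t}.
\]
Now $g(I)\le1$, $|\binom{1/2}{r}|\le1$, and
\[
\sum_{r\ge1}r^t2^{-r}\le t!\sum_{r\ge1}\binom{r+t-1}{t}2^{-r}=2^t\,t!\le(2j)^t .
\]
By the triangle inequality in $\ell_2$, the tame sets contribute at most $\Lambda^t$ to $\sum_{|J|=t}(\partial_Jg(I))^2$.

Next call a nonempty set $J'$ \emph{heavy} if $|\partial_{J'}u(\emptyset)|>(3j)^{-|J'|}$. We have $u(U)=\sum_{\emptyset\ne J'\subseteq U}\partial_{J'}u(\emptyset)$ and $(1+\frac1{3j})^j-1<\frac12$. So every $J$ that is not tame contains a heavy set. By \eqref{eq:level} there are at most $(3j\kappa)^{2l}$ heavy sets of size $l$. If $J$ contains such a set $J'$, then
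\[
\partial_Jg(I)=\sum_{U\subseteq J'}(-1)^{|J'\setminus U|}\,\partial_{J\setminus J'}g(I\cup U).
\]
The sets $J\supseteq J'$ therefore contribute at most $4^l\Gamma_{t-l}$. Altogether,
\[
\Gamma_t\le\Lambda^t+\sum_{l=1}^t\Lambda^l\,\Gamma_{t-l}.
\]
Since $1+\sum_{l=1}^t3^{t-l}\le3^t$, induction proves \eqref{eq:root}.

\medskip\noindent\emph{Step 3: approximation in $L^2$.}
Now let $x$ vary. We have $g(\emptyset)=F$, and $g(U)$ does not depend on the seeds in $U$. So $L_Jg(U)=0$ for every nonempty $U\subseteq J$, and $L_JF=\pm L_J\partial_Jg(\emptyset)$. The bound \eqref{eq:root} holds for every $x$, which gives $\sum_{|J|=j}\|L_JF\|_2^2\le(3\Lambda)^j$. Let $d=\lceil48j\Lambda\rceil=O(j^4/\gamma^2)$. By \eqref{eq:hoeffding} and $\binom dj\ge(d/j)^j$,
\[
\|F^{>d}\|_2^2\le(3j\Lambda/d)^j\le16^{-j}.
\]

\medskip\noindent\emph{Step 4: approximation in $L^4$.}
Put $\alpha=1/(4d)$ and $F_0=(\mathrm{Id}-T_{1-\alpha})^jF$. Then $\|F_0\|_\infty\le2^j$ and $\|F_0\|_2\le(\alpha d)^j+4^{-j}=2\cdot4^{-j}$. Hence $\|F_0\|_4^2\le\|F_0\|_\infty\|F_0\|_2\le2^{1-j}$. Moreover,
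\[
F-F_0=T_{1-\alpha}f,\qquad f=\sum_{l=0}^{j-1}(\mathrm{Id}-T_{1-\alpha})^lF,\qquad\|f\|_\infty\le2^j .
\]
It remains to approximate $T_{1-\alpha}f$.

Let $\Omega\subset\mathbb C$ be the convex hull of the point $1$ and the disc $|z|\le1/3$. We claim that $T_z$ is a contraction on complex $L^4$ for $z\in\Omega$. The identity $|1+v|^4=1+4\operatorname{Re}v+2|v|^2+(2\operatorname{Re}v+|v|^2)^2$ gives
\[
|v|^2+\tfrac15|v|^4\ \le\ |1+v|^4-1-4\operatorname{Re}v\ \le\ 8|v|^2+3|v|^4 ,
\]
where the lower bound uses $(a+b)^2\ge b^2/5-a^2/4$. So if $v$ is a centred complex random variable and $|z|\le1/3$, then $\Exp|1+zv|^4\le\Exp|1+v|^4$. By scaling, $\|a+zv\|_4\le\|a+v\|_4$ for every constant $a$. Applying this with the other seeds fixed shows that $z\,\mathrm{Id}+(1-z)\Av_i$ is a contraction. This operator is affine in $z$ and is the identity at $z=1$, so it is a contraction for all $z\in\Omega$. The claim follows by taking the product over $i$.

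The map $\varphi(w)=1-(1-w)^{1/6}$ sends the open unit disc into $\Omega$. Indeed, $1-\varphi(w)$ lies on a segment from $0$ to $2^{1/6}e^{i\vartheta}$ with $|\vartheta|\le\pi/12$, and
\[
|1-2^{1/6}e^{i\vartheta}|^2\le1+2^{1/3}-2^{7/6}\cos(\pi/12)<1/9 .
\]
Expand $T_{\varphi(w)}f=\sum_{l\ge0}f_lw^l$. Since $\varphi(0)=0$ and $\varphi$ has real coefficients, \eqref{eq:hoeffding} shows that $f_l$ is real and has degree at most $l$. Cauchy's estimate gives $\|f_l\|_4\le2^j$. At $w=1-\alpha^6$ we have $\varphi(w)=1-\alpha$. Let $q=\sum_{l\le k}f_lw^l$, where
\[
k=\big\lceil\alpha^{-6}\log(4^j\alpha^{-6})\big\rceil=O(\gamma^{-13}j^{25}).
\]
Then $\|T_{1-\alpha}f-q\|_4\le2^j\alpha^{-6}\exp(-k\alpha^6)\le2^{-j}$, and so $\|F-q\|_4\le2\cdot2^{-j/2}\le1$. Finally,
\[
\|F^2-q^2\|_2\le\|F-q\|_4\|F+q\|_4\le6\cdot2^{-j/2}.
\]
Together with the initial change to $Y$, the error is at most $7\cdot2^{-j/2}\le\eta$.
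\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

We apply the change of measure behind \eqref{eq:source} to whole trajectories. Fix $(h,s)$. A trajectory $\omega$ is a sequence of triples, one for each timestep $h,\dots,H-1$, that starts in state $s$. Write $\hat P(\omega)$ and $\pi(\omega)$ for the products of the shrunken transition probabilities and of the action probabilities along $\omega$.

Let $P^0$ equal $\hat P$ if $\hat P$ is deterministic, and the uniform kernel otherwise. In both cases $P^0$ is deterministic and
\begin{equation}\label{eq:dominate}
\hat P(\omega)\le\exp(c(H-h))\,P^0(\omega).
\end{equation}
Let $\lambda_\omega$ equal $\hat P(\omega)$ if every action on $\omega$ is the optimal action of $M$, and $0$ otherwise. For each $M$ this is a probability distribution on trajectories. Put $p(\omega)=\Exp\lambda_\omega$.

For a triple $e$ at timestep $i$, define $\zeta_e=\mu_e-\hat\mu_e+(P_e-\hat P_e)V^{M,\star}_{i+1}$. The optimal Q-value of $e$ is then $\hat\mu_e+\zeta_e+\hat P_eV^{M,\star}_{i+1}$. Unrolling this identity and the definition of $R_e$ gives
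\[
V^{M,\star}_h(s)=\sum_\omega\lambda_\omega\sum_{e\in\omega}(\hat\mu_e+\zeta_e),\qquad
W_h(s)=\sum_\omega\lambda_\omega\sum_{e\in\omega}(\hat\mu_e+b_e+y_e+\Sigma_e-R_e).
\]
We have $\Sigma_e\ge0$, $\Exp|R_e|\le\|R_e\|_2$, and $-\beta\sum_{e\in\omega}y_e\le\log\pi(\omega)$. With $\Xi_\omega=\sum_{e\in\omega}(\beta\zeta_e-\frac12\theta^2\beta^2\sigma_e^2)$, it follows that
\begin{equation}\label{eq:unrolled}
\beta\big(\Exp V^{M,\star}_h(s)-V_h(s)\big)\le\sum_\omega\Big(\Exp[\lambda_\omega\Xi_\omega]+p(\omega)\big(\log\pi(\omega)-c(H-h)\big)\Big).
\end{equation}

The variable $\zeta_e$ depends only on the seeds of row $e$ and of later timesteps. Given the later seeds, it is centred and $\theta\sigma_e$-sub-Gaussian. Integrating out the rows of $\omega$ from first to last gives $\Exp\exp\Xi_\omega\le1$. If $p(\omega)>0$, then Jensen's inequality for the density $\lambda_\omega/p(\omega)$, followed by \eqref{eq:dominate}, gives
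\[
\Exp[\lambda_\omega\Xi_\omega]\le p(\omega)\log\frac{\Exp[\lambda_\omega\exp\Xi_\omega]}{p(\omega)}
\le p(\omega)\Big(c(H-h)+\log\frac{P^0(\omega)}{p(\omega)}\Big).
\]
So the right side of \eqref{eq:unrolled} is at most $-\kld{p}{p^0}$, where $p^0(\omega)=P^0(\omega)\pi(\omega)$. The first action has law $\Prob(\Opt_h(s))$ under $p$ and law $\pi_h(s)$ under $p^0$. The data processing inequality now proves \eqref{eq:valid}.

If $\hat P$ is deterministic, then $\hat P=P^0=\Exp P$. Rows at different timesteps are independent, and Thompson sampling draws its model independently of the true one. Hence $p=\Prob^{\rm TS}_{h,s}$ and $p^0=\Prob^\pi_{h,s}$. \qed

\subsection{Proof of Theorem \ref{thm:converge}}\label{app:converge}

We first check that the choice of $\rho$ is compatible with $\theta$.

\begin{lemma}\label{lem:shrink}
If $F$ is bounded, $\sigma$-sub-Gaussian and of degree at most $D$, then $F-T_\rho F$ is centred and $2D^2(1-\rho)\sigma$-sub-Gaussian for $\rho\in[0,1]$.
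\end{lemma}

\begin{proof}
The least sub-Gaussian parameter is a norm on bounded centred variables, with the triangle inequality following from H\"older's. By Jensen's inequality, $T_z(F-\Exp F)$ has norm at most $\sigma$ for $z\in[0,1]$. It is a polynomial in $z$ of degree at most $D$. The Markov brothers' inequality states that a real polynomial of degree $D$ bounded by $\sigma$ on $[0,1]$ has derivative bounded by $2D^2\sigma$ there. Apply this to each linear functional of norm one, and integrate from $\rho$ to $1$.
\end{proof}

Take $y_e=\beta^{-1}\log A$. Let $U$ be the optimal value function of the random MDP with rewards $\mu_e+b_e+y_e$ and transitions $P_e$. Then $0\le U\le B$, and since $c\le\log S$,
\[
\Exp U_h(s)\le\Exp V^{M^+,\star}_h(s)+\beta^{-1}H\log(SA).
\]
The slack $Y_e=U_h(s)-\mu_e-b_e-y_e-P_eU_{h+1}$ lies in $[0,B]$. Because $P_e$ and $U_{h+1}$ depend on disjoint sets of seeds, $T_\rho$ acts on their product factor by factor. Thus
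\[
T_\rho Y_e=T_\rho U_h(s)-\hat\mu_e-b_e-y_e-\hat P_e\,T_\rho U_{h+1}.
\]

Let $\eta=\delta/(3SAHB)$ and $\gamma=1-\rho$. Lemma~\ref{lem:square}, applied to $Y_e/B$, gives $q_e$ with $\|T_\rho Y_e-Bq_e^2\|_2\le\eta B$. Choose $k$ of the stated size so that it bounds the degrees of all $q_e$ and so that $\rho^k\le\eta$. Set
\[
\Sigma_e=Bq_e^2,\qquad W_h(s)=(T_\rho U_h(s))^{\le k},\qquad \xi_h(s)=W_h(s)-T_\rho U_h(s).
\]
Then $\Exp W=\Exp U$ and $\|\xi_h(s)\|_2\le\rho^kB\le\eta B$. The vector $\xi_{h+1}$ depends only on later seeds, so it is independent of $\hat P_e$. By Jensen's inequality,
\[
\|\hat P_e\xi_{h+1}\|_2^2\le\sum_{s'}\Exp[\hat P_e(s')]\,\|\xi_{h+1}(s')\|_2^2\le(\eta B)^2.
\]
The residual is $R_e=(\Sigma_e-T_\rho Y_e)+\hat P_e\xi_{h+1}-\xi_h(s)$. Hence $\sum_e\|R_e\|_2\le3SAH\eta B=\delta$, which proves \eqref{eq:converge}.

For \eqref{eq:gap}, let $\Delta=\epsilon H\bar\sigma$ and choose
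\begin{equation}\label{eq:params}
\beta=\frac{4\log(SA)}{\epsilon\bar\sigma},\qquad\theta=\frac{\epsilon}{\sqrt{8\log(SA)}},\qquad\delta=\frac\Delta4 .
\end{equation}
Then $V^{M^+,\star}\le V^{M,\star}+\Delta/4$ and $\beta^{-1}H\log(SA)=\Delta/4$, so the gap is at most $3\Delta/4$. It is nonnegative by Theorem~\ref{thm:valid}. Finally, $B/\delta=2+4/(\epsilon\bar\sigma)$, so $k=\poly(D\Lc/\epsilon)$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{app:main}

In case (a), the input consists of the laws of the seeds, the rows as functions of the seeds, and the $\sigma_e$. In case (b), we take as given the mass and conditional mean of each scalar seed on the cells of a uniform grid. Running times count arithmetic operations. They omit a factor polynomial in $\log(1/p_{\min})$, where $p_{\min}$ is the least positive mass in the input.

\paragraph{Estimating a value.}
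Fix $(h,s)$, discard the earlier timesteps, and let $G=\Exp V^{M,\star}_h(s)$. We first compute a number $\hat G$ with $G\le\hat G\le G+\Delta$.

In case (a), use the parameters \eqref{eq:params} and fix $y_e$ as in Appendix~\ref{app:converge}. The temperature in this computation is internal and is unrelated to the $\beta$ in the statement. Choose an orthonormal product basis for the functions of degree at most $k$. It has at most $(nm)^k$ elements. Represent each $W_{h'}(s')$ by its coefficients and each $\Sigma_e$ by a positive semidefinite Gram matrix, whose trace is $\Exp\Sigma_e$.

The certificate constructed above has $\|W_{h'}(s')\|_2\le B$ and $\Exp\Sigma_e\le2B$, so we may restrict the variables to this bounded convex set. The objective is a linear function plus a sum of Euclidean norms of affine functions. The ellipsoid method \citep{gls} minimizes it to within $\Delta/4$ in time polynomial in the size of the program and in $\log(B/\Delta)$, $\log B$ and $\log(1/p_{\min})$. Let $\hat G$ be the value found. It is at least $G$ by Theorem~\ref{thm:valid}, and at most $G+3\Delta/4+\Delta/4$.

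In case (b), use the scalar seeds of Section~\ref{sec:seeds}, so that $n\le S^2AH$ and $D=O(\Lc)$. Cut $[0,1]$ into $m$ equal cells and replace each seed by its conditional mean on its cell. The rows are multilinear, so each new row is a conditional expectation of the old one. By Jensen's inequality, Assumption~\ref{ass} still holds with the same $\sigma_e$.

Each reward moves by at most $1/m$. Coupling the two walks down the tree shows that each transition law moves by at most $D/m$ in total variation. Optimal values therefore move by at most $H(1+HD)/m$, which is at most $\Delta/4$ for $m=\lceil4H(1+HD)/\Delta\rceil$. Apply case (a) with accuracy $\Delta/2$ and add $\Delta/4$ to the result. This takes time $\exp(\poly(\Lc/\epsilon))$.

\paragraph{From values to a policy.}
For each action $a$, let $G_a$ be the expected optimal value at $(h,s)$ after $\tau$ is added to the reward of $(h,s,a)$. This shift affects neither the later values nor the sub-Gaussian parameters. The preceding arguments therefore apply, with $B+1$ in place of $B$, and give $\hat G_a$ with $G_a\le\hat G_a\le G_a+\Delta$.

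Write $g_a=V^{M,\star}_h(s)-Q^{M,\star}_h(s,a)\ge0$. Then $G_a-G=\Exp\max\{\tau-g_a,0\}$, and so
\[
\Prob(\Opt_h(s,a))\le\frac{G_a-G}{\tau}\le\Prob(g_a\le\tau).
\]
Define
\[
w_a=\min\Big\{1,\frac{\hat G_a-\hat G+\Delta}{\tau}\Big\},\qquad Z=\sum_aw_a,\qquad
\pi_h(s,a)=\frac{w_a}{Z},\qquad V_h(s)=\hat G+\beta^{-1}\log Z .
\]
Since $G_a-G\le\hat G_a-\hat G+\Delta\le G_a-G+2\Delta$, we have
\[
\Prob(\Opt_h(s,a))\le w_a\le\Prob(g_a\le\tau)+2\Delta/\tau .
\]
The left inequality gives $Z\ge1$ and $\pi_h(s,a)\ge\Prob(\Opt_h(s,a))/Z$, which proves \eqref{eq:lower}. The right inequality gives $Z\le1+t_h(s,\tau)+2A\Delta/\tau$. We also have $Z\le A$, and \eqref{eq:upper} follows. Treating every state and timestep requires at most $SH(A+1)$ programs. \qed

\paragraph{Proof of Corollary \ref{cor}.}
An action $a$ is counted by $t_h(s,\tau)$ only if its Q-value lies in $[Q'-\tau,Q']$, where $Q'$ is the largest Q-value among the other actions. Both $Q'$ and $P_eV^{M,\star}_{h+1}$ are independent of $\mu_e$, so this event has probability at most $\tau/\nu$. Hence $t_h(s,\tau)\le A\tau/\nu$.

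A density on $[0,1]$ bounded by $1/\nu$ requires $\nu\le1$. Take $\tau=\eta\nu/(2A)$ and $\epsilon=\min\{1,\eta\tau/(4AH\bar\sigma)\}$. Then $\Delta\le\eta\nu$ and $Z\le1+\eta$, which gives both inequalities. \qed

\end{document}
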